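# Implicit causal designs by guessing and verifying

Claude

*Autonomous unpublished manuscript*

ABSTRACT. How much algebra does it take to find the treatment assignment processes under which a regression is causal? Chen (2025) shows that a regression estimand is a causal contrast exactly when the true design is an *implicit design*, and computes the implicit designs of five standard specifications. This note proves both theorems from the definitions. The first is a single identity, and we only condense Chen's argument. The second carries the technical work, and we give it a simpler proof: we guess the regression weights and verify each guess by taking one average. The proof also sharpens the contamination statement and corrects an existence claim.

## 1. Introduction

Researchers often justify a regression by arguing that treatment is as good as randomly assigned. Chen (2025) works out what this argument requires. The estimand is an average of potential outcomes multiplied by *potential weights*. It is a causal contrast exactly when every unit's weights have mean zero under the true assignment probabilities. Any probabilities that give the weights mean zero form an *implicit design*.

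Chen calls this equivalence (Theorem 2.1) the main result. Its proof is already one application of linearity. **We do not have a proof of that equivalence with a simpler idea**, and we give a condensed form of Chen's. The equivalence does not say what the implicit designs are, however. That is the job of Chen's Theorem 3.1, whose proof takes several pages and relies on auxiliary results. The simplification we claim is for this theorem. For each of five specifications, it answers two questions:

(Q1) What are the potential weights?

(Q2) Under which designs do they have mean zero?

Chen answers (Q1) first, by residualizing regressors and inverting matrices. The proof then solves (Q2), and finally checks whether the solution reproduces the Gram matrix. We reverse the order, using two observations:

(A1) In four of the five specifications, replacing the true design by its linear probability fit leaves the Gram matrix unchanged. We may therefore compute as if the propensity score were linear.

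(A2) The potential weights are the only linear combination of regressors that satisfies a balance equation. We may therefore guess them and check that equation.

The ingredients are known. Observation (A2) restates the normal equations, and it underlies the literature on regression as balancing (Chattopadhyay and Zubizarreta, 2023, Proposition 3; Bruns-Smith *et al.*, 2023). For additive specifications, our guess is the Frisch–Waugh–Lovell residual, used under linear propensity scores by Angrist (1998), Abadie *et al.* (2020) and Goldsmith-Pinkham *et al.* (2024). For interacted specifications, our guesses are inverse propensity weights and the odds weights of Kline (2011). The Gram matrix identity in (A1) is one of Chen's conclusions. Our contribution is to establish it first and let it, together with (A2), replace the matrix calculations.

Section 2 sets up the framework and states the equivalence and two lemmas. Section 3 states the five-specification theorem and compares the proofs. Section 4 concludes. Appendix A contains all proofs, which invoke no outside results.

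## 2. Potential weights and implicit designs

Units $i=1,\dots,n$ receive treatments from a finite set $\mathcal W$. Under treatment $w$, unit $i$ has fixed potential outcomes $y_i(w)\in\mathbb R^T$ and a fixed $T\times K$ matrix of regressors $z_i(w)$.

A *design* $q$ consists of real numbers $q_i(w)$ with $\sum_w q_i(w)=1$ for each $i$. It is *proper* if these numbers are nonnegative. The true design $\pi^*$ is proper. For an array $f=(f_i(w))$, write

$$
\mathbb E_{q,i}[f]=\sum_{w\in\mathcal W}q_i(w)f_i(w),\qquad \mathbb E_q[f]=\frac1n\sum_{i=1}^n\mathbb E_{q,i}[f].
$$

When treatment is binary, $q_i$ abbreviates $q_i(1)$.

As in Chen (2025), the Gram matrix $G=\mathbb E_{\pi^*}[z'z]$ is assumed invertible, so it is positive definite. A $k\times K$ matrix $\Lambda$ selects the coefficients of interest. The *potential weights* and the regression estimand are

$$
\rho_i(w)=\Lambda G^{-1}z_i(w)',\qquad \tau(y)=\mathbb E_{\pi^*}[\rho y]. \tag{2.1}
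$$

### 2.1. Leading example and core intuition

Consider the fully interacted regression that targets the average treatment effect on the treated (ATT). This is the longest case in Chen's proof.

An inverse propensity estimator of the ATT weights treated units equally and weights control units by their odds of treatment. Regression weights must be linear in the covariates within each arm. The natural guess therefore replaces the odds by a linear function $o_i$ of the covariates, chosen so that reweighted controls match the treated:

$$
\sum_i(1-\pi_i^*)\,o_i\begin{bmatrix}1\\x_i\end{bmatrix}=\sum_i\pi_i^*\begin{bmatrix}1\\x_i\end{bmatrix}.
$$

Lemma 2.2 below confirms the guess. These weights have mean zero under $q$ when $q_i=(1-q_i)o_i$, so the implicit design has linear odds.

### 2.2. Main results

The definitions are Chen's. The first follows the level irrelevance of Blandhol *et al.* (2025).

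**Definition 2.1.** The estimand $\tau$ is a *vector of causal contrasts* if $\tau(y+c)=\tau(y)$ whenever $c_i\in\mathbb R^T$ does not depend on $w$.

**Definition 2.2.** A design $q$ is an *implicit design* if $\mathbb E_{q,i}[\rho]=0$ for every $i$. Its *implicit estimand* is $\mathbb E_q[\rho y]$, which has weights $\omega_i(q,w)=q_i(w)\rho_i(w)$. A design is *Gram-consistent* if $\mathbb E_q[z'z]=G$.

**Theorem 2.1** (Chen, 2025, Theorem 2.1; Chen, 2026, Theorem 1)**.** *The estimand $\tau$ is a vector of causal contrasts if and only if $\pi^*$ is an implicit design. In that case, $\pi^*$ is a proper and Gram-consistent implicit design whose implicit estimand is $\tau$. In particular, if the implicit design is then unique, it is proper and Gram-consistent.*

The next two lemmas formalize (A2) and (A1).

**Lemma 2.2** (Balance)**.** *Let $r_i(w)=Az_i(w)'$ for a fixed matrix $A$. If $\mathbb E_q[rz]=\Lambda$ for some Gram-consistent design $q$, then $r=\rho$.*

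Let $\tilde x_i$ be covariates that include a constant, with $\sum_i\tilde x_i\tilde x_i'$ invertible. The *linear probability fit* of the true design is

$$
\pi_i(w)=\tilde x_i'\delta_w,\qquad \delta_w=\Big(\sum_i\tilde x_i\tilde x_i'\Big)^{-1}\sum_i\tilde x_i\pi_i^*(w). \tag{2.2}
$$

**Lemma 2.3** (Replacement)**.** *The fit $\pi$ is a design, and $\mathbb E_\pi[f]=\mathbb E_{\pi^*}[f]$ for every array of the form $f_i(w)=g_i+\tilde x_i'h(w)$.*

The fit may have negative entries. This causes no difficulty, because Lemma 2.2 does not require $q$ to be proper.

## 3. Theoretical applications and examples

### 3.1. A unified analysis of five specifications

In each specification, $\tau$ is the coefficient of interest.

**(1) Binary treatment** (Angrist, 1998; Blandhol *et al.*, 2025). Here $\mathcal W=\{0,1\}$, $\tilde x_i=x_i$ includes a constant, and
$$Y_i=\tau W_i+x_i'\gamma+\epsilon_i.$$

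**(2) Several treatments** (Goldsmith-Pinkham *et al.*, 2024). Here $\mathcal W=\{0,\dots,J\}$ with $J>1$, $\tilde x_i=x_i$ includes a constant, and
$$Y_i=\sum_{j=1}^J\tau_j\mathbb 1(W_i=j)+x_i'\gamma+\epsilon_i.$$
Let $e_1,\dots,e_J$ be the standard basis of $\mathbb R^J$, and let $e_0=0$. The implicit estimand is *contaminated* if entry $j$ of $\omega_i(\pi,\ell)$ is nonzero for some $i$, $j$ and $\ell\notin\{0,j\}$.

**(3) Saturated interactions** (Imbens and Wooldridge, 2009; Lin, 2013; Miratrix *et al.*, 2013). Treatment is binary. The vector $x_i$ contains the indicators of all but one cell of a discrete covariate, $\bar x$ is its mean, $\tilde x_i=(1,x_i')'$, and
$$Y_i=\alpha+x_i'\gamma_1+\tau W_i+W_i(x_i-\bar x)'\gamma_2+\epsilon_i.$$

**(4) Interactions centered on the treated** (Kline, 2011). This is (3) with arbitrary $x_i$, and with $\bar x$ replaced by $\bar x_1=\sum_i\pi_i^*x_i/\sum_i\pi_i^*$. Let $\bar\pi=\frac1n\sum_i\pi_i^*$. Define the *fitted odds* $o_i=\tilde x_i'\delta$ by

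$$
\sum_i\tilde x_i\{\pi_i^*-(1-\pi_i^*)\,o_i\}=0. \tag{3.1}
$$

These are the normal equations for projecting $\pi_i^*/(1-\pi_i^*)$ on $\tilde x_i$ with weights $1-\pi_i^*$. They remain meaningful if some $\pi_i^*=1$.

**(5) Two-way fixed effects** (Athey and Imbens, 2022). Here $\mathcal W\subset\{0,1\}^T$, its nonzero elements are linearly independent, their span excludes $1_T$, and
$$Y_{it}=\alpha_i+\mu_t+\tau W_{it}+\epsilon_{it}.$$
As in Chen (2025), unit effects are removed by the within transformation $M=I-1_T1_T'/T$. Thus $z_i(w)=[Mw,\,B]$, where the demeaned time dummies $B$, with one omitted, form a basis of the range of $M$. Set $\tilde x_i=1$.

For binary treatment, write $\omega_i=\omega_i(\pi,1)=-\omega_i(\pi,0)$. The implicit estimand is then $\frac1n\sum_i\omega_i\{y_i(1)-y_i(0)\}$.

**Theorem 3.1** (Chen, 2025, Theorem 3.1, with the corrections in Section 3.2)**.** *In (1), (2), (3) and (5), the fit $\pi$ in (2.2) is the unique implicit design. It is always Gram-consistent. It equals $\pi^*$ if and only if $\pi_i^*(w)$ is linear in $\tilde x_i$ for each $w$. The designs and estimands are as follows.*

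*(1) We have $\pi_i=x_i'\delta_1$ and*
$$\omega_i=\frac{\pi_i(1-\pi_i)}{\frac1n\sum_j\pi_j(1-\pi_j)}.$$
*These weights are nonnegative when $\pi=\pi^*$.*

*(2) We have $\pi_i(j)=x_i'\delta_j$. With $p_i=(\pi_i(1),\dots,\pi_i(J))'$,*
$$\omega_i(\pi,\ell)=\pi_i(\ell)\,V^{-1}(e_\ell-p_i),\qquad V=\frac1n\sum_i\{\operatorname{diag}(p_i)-p_ip_i'\}.$$
*If no $p_i$ has a zero entry, the estimand is contaminated if and only if $p_i$ varies with $i$.*

*(3) The probability $\pi_i$ is the mean of $\pi^*$ in the cell of unit $i$. Thus $\pi=\pi^*$ if and only if $\pi^*$ is constant within cells. The implicit estimand is the average treatment effect: $\omega_i=1$.*

*(4) An implicit design exists if and only if no $o_i$ equals $-1$. It is then unique, with*
$$\pi_i=\frac{o_i}{1+o_i},\qquad \omega_i=\frac{\pi_i}{\bar\pi},$$
*and it need not be Gram-consistent. The true design is an implicit design if and only if its odds are finite and linear in $\tilde x_i$. In that case the estimand is the ATT, with weights $\pi_i^*/\bar\pi$.*

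*(5) We have $\pi_i(w)=\pi(w)\equiv\frac1n\sum_j\pi_j^*(w)$. Thus $\pi=\pi^*$ if and only if $\pi_i^*$ is the same for all units. With $u(w)=M\big(w-\sum_v\pi(v)v\big)$,*
$$\omega_i(\pi,w)=\frac{\pi(w)\,u(w)'}{\sum_v\pi(v)\|u(v)\|^2}.$$
*Under staggered adoption, these are the weights in Theorem 1(ii) of Athey and Imbens (2022).*

### 3.2. Two corrections

The March 2025 statement needs two small repairs. First, its part (3)(a) displays a cell's population share where its proof uses the cell's mean treatment probability. We state the latter. Second, it asserts that an implicit design always exists in (4). The first example below shows that the condition $o_i\ne-1$ cannot be dropped.

Both examples use specification (4) with $n=3$ and $x=(0,1,3)$. In each, $G$ is invertible because $x$ is not constant and every $\pi_i^*$ lies in $(0,1)$.

**Example 3.1** (No implicit design)**.** Let $\pi^*=(\frac12,\frac12,\frac{29}{30})$. For $o_i=5x_i-1$, the terms in braces in (3.1) are $(1,-\frac32,\frac12)$. This vector is orthogonal to the constant and to $x$, so these $o_i$ are the fitted odds, and $o_1=-1$. ■

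**Example 3.2** (No Gram-consistency)**.** Let $\pi^*=(\frac25,\frac15,\frac45)$. For $o_i=x_i$, the terms in braces are $(\frac25,-\frac35,\frac15)$, so (3.1) holds. The implicit design is $\pi=(0,\frac12,\frac34)$. The Gram entry $\mathbb E[w^2]$ equals $5/12$ under $\pi$ and $7/15$ under $\pi^*$. ■

### 3.3. What is simpler?

The table compares Appendix A with the March 2025 proof of Theorem 3.1. We have not seen the appendix of the July 2026 revision.

| Part | Chen (2025) | This note |
|---|---|---|
| (1), (2), (5) | A Frisch–Waugh–Lovell theorem proved by block inversion (Theorem C.1), then three separate calculations | One calculation for all three |
| Contamination | A numerical example (Example B.1) | A short argument giving a necessary and sufficient condition |
| (3) | Reparametrization and explicit inversion of the Gram matrix | One average |
| (4) | Nested residualization, the Sherman–Morrison formula (Propositions C.9 and C.10), and a separate normalization argument | One substitution of (3.1) |

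## 4. Conclusion

A regression's weights depend on the true design only through its Gram matrix. Any convenient design with the same Gram matrix can therefore be used to verify them, even one with negative entries. For the five specifications above, this reduces Chen's converses to checking familiar weights and solving a linear equation for each unit.

## References

ABADIE, A., ATHEY, S., IMBENS, G. W. and WOOLDRIDGE, J. M. (2020). Sampling-based versus design-based uncertainty in regression analysis. *Econometrica*, **88** (1), 265–296.

ANGRIST, J. D. (1998). Estimating the labor market impact of voluntary military service using social security data on military applicants. *Econometrica*, **66** (2), 249–288.

ATHEY, S. and IMBENS, G. W. (2022). Design-based analysis in difference-in-differences settings with staggered adoption. *Journal of Econometrics*, **226** (1), 62–79. Equation numbers follow arXiv:1808.05293.

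BLANDHOL, C., BONNEY, J., MOGSTAD, M. and TORGOVITSKY, A. (2025). *When is TSLS actually LATE?* NBER working paper.

BRUNS-SMITH, D., DUKES, O., FELLER, A. and OGBURN, E. L. (2023). Augmented balancing weights as linear regression. arXiv:2304.14545.

CHATTOPADHYAY, A. and ZUBIZARRETA, J. R. (2023). On the implied weights of linear regression for causal inference. *Biometrika*, **110** (3), 615–629.

CHEN, J. (2025). Potential weights and implicit causal designs in linear regression. arXiv:2407.21119, version dated March 8, 2025.

— (2026). Potential weights and implicit causal designs in linear regression. arXiv:2407.21119, version dated July 8, 2026.

GOLDSMITH-PINKHAM, P., HULL, P. and KOLESÁR, M. (2024). Contamination bias in linear regressions. *American Economic Review*, **114** (12), 4015–4051.

IMBENS, G. W. and WOOLDRIDGE, J. M. (2009). Recent developments in the econometrics of program evaluation. *Journal of Economic Literature*, **47** (1), 5–86.

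KLINE, P. (2011). Oaxaca-Blinder as a reweighting estimator. *American Economic Review*, **101** (3), 532–537.

LIN, W. (2013). Agnostic notes on regression adjustments to experimental data: Reexamining Freedman's critique. *Annals of Applied Statistics*, **7** (1), 295–318.

MIRATRIX, L. W., SEKHON, J. S. and YU, B. (2013). Adjusting treatment effect estimates by post-stratification in randomized experiments. *Journal of the Royal Statistical Society, Series B*, **75** (2), 369–396.

## Appendix A. Proofs

**Proof of Theorem 2.1.** By (2.1),
$$\tau(y+c)-\tau(y)=\frac1n\sum_i\mathbb E_{\pi^*,i}[\rho]\,c_i.$$
This vanishes for all $c$ if and only if every $\mathbb E_{\pi^*,i}[\rho]$ is zero. The remaining claims hold because, by definition, $\pi^*$ is proper and Gram-consistent and $\tau=\mathbb E_{\pi^*}[\rho y]$. □

**Proof of Lemma 2.2.** We have $\Lambda=\mathbb E_q[rz]=AG$, so $A=\Lambda G^{-1}$. □

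**Proof of Lemma 2.3.** Least squares is linear and fits the constant $1$ exactly, so $\sum_w\pi_i(w)=1$. Hence $g_i$ has the same mean under both designs. So does $\tilde x_i'h(w)$, because (2.2) gives $\sum_i\pi_i(w)\tilde x_i=\sum_i\pi_i^*(w)\tilde x_i$. □

**Proof of Theorem 3.1.**

*Step 1: Replace the design in (1), (2), (3) and (5).* The fit (2.2) is defined, since $\frac1n\sum_i\tilde x_i\tilde x_i'$ is either $1$ or a principal submatrix of $G$. Like any least-squares fit, it equals $\pi^*$ exactly when $\pi^*$ is linear in $\tilde x_i$.

Every entry of $z'z$ has the form in Lemma 2.3. In (1) and (2), it is either free of $w$ or a function of $w$ times an entry of $\tilde x_i$. In (3), it depends on $i$ only through the cell, and every function of the cell is linear in $\tilde x_i$. In (5), it does not depend on $i$. Hence $\pi$ is Gram-consistent.

*Step 2: The additive specifications (1), (2) and (5).* Write $z_i(w)=[d(w),X_i]$ and $\Lambda=[I,0]$, where $d(w)$ is $w$, $e_w'$ and $Mw$, respectively. We have $\mathbb E_{\pi,i}[d]=X_i\Gamma$ for a fixed matrix $\Gamma$. In (1) and (2) this follows from (2.2). In (5) the mean is a fixed vector in the range of $M$, which $X_i=B$ spans. Define

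$$
u_i(w)=d(w)-\mathbb E_{\pi,i}[d]=z_i(w)C,\qquad C=\begin{bmatrix}I\\-\Gamma\end{bmatrix}.
$$

Then $V\equiv\mathbb E_\pi[u'u]=C'GC$ is positive definite. Under $\pi$, the array $u$ has mean zero within each unit, so it is orthogonal to every array free of $w$. Thus $\mathbb E_\pi[u'z]=[V,0]$, and Lemma 2.2 gives

$$
\rho_i(w)=V^{-1}u_i(w)'. \tag{A.1}
$$

A design $q$ is therefore implicit if and only if
$$\sum_w\{q_i(w)-\pi_i(w)\}\,d(w)=0\quad\text{for every } i.$$
Now $d(0)=0$, and the $d(w)$ with $w\neq0$ are linearly independent. In (5), this is because the kernel of $M$ is spanned by $1_T$, so $M$ is injective on the span of $\mathcal W$. The condition thus says that $q_i(w)=\pi_i(w)$ for all $w\ne0$. Since both designs sum to one, it says that $q=\pi$.

Multiplying (A.1) by $\pi_i(w)$ gives the three formulas for $\omega$. The sign claim in (1) follows from $V>0$.

*Step 3: The interacted specifications (3) and (4).* Here $z_i(w)=[1,\,x_i',\,w,\,w(x_i-m)']$ and $\Lambda=[0,0,1,0]$, with $m=\bar x$ in (3) and $m=\bar x_1$ in (4). The regressors span all arrays that are linear in $\tilde x_i$ within each arm. Moreover,

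$$
z_i(1)-z_i(0)=[0,\,0,\,1,\,(x_i-m)']. \tag{A.2}
$$

In (3), the indicator of any cell–treatment pair equals $zb$ for some $b\ne0$. Its mean under $\pi$ is $b'Gb>0$, so $0<\pi_i<1$. Guess
$$r_i(1)=1/\pi_i,\qquad r_i(0)=-1/(1-\pi_i).$$
These are functions of the cell, so $r$ is a linear combination of the regressors. By (A.2),
$$\mathbb E_\pi[rz]=\frac1n\sum_i\{z_i(1)-z_i(0)\}=\Lambda.$$
Hence $\rho=r$ by Lemma 2.2. The equation for an implicit design is $q_i/\pi_i=(1-q_i)/(1-\pi_i)$. Its unique solution is $q_i=\pi_i$, and $\omega_i=1$.

In (4), $\bar\pi$ is a diagonal entry of $G$, so $\bar\pi>0$. For $v\neq0$, we can write $(1-w)\tilde x_i'v=z_i(w)b$ with $b\neq0$, which gives $\frac1n\sum_i(1-\pi_i^*)(\tilde x_i'v)^2=b'Gb>0$. Thus (3.1) has a unique solution $\delta$. Guess
$$r_i(1)=1/\bar\pi,\qquad r_i(0)=-o_i/\bar\pi,$$
which is again a linear combination of the regressors. Since $z_i(0)=[\tilde x_i',0]$, equations (3.1) and (A.2) give

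$$
\mathbb E_{\pi^*}[rz]=\frac1{n\bar\pi}\sum_i\{\pi_i^*z_i(1)-(1-\pi_i^*)o_iz_i(0)\}
=\frac1{n\bar\pi}\sum_i\pi_i^*\{z_i(1)-z_i(0)\}=\Lambda.
$$

Hence $\rho=r$ by Lemma 2.2. The equation for an implicit design is $q_i=(1-q_i)o_i$. It has no solution if $o_i=-1$. Otherwise its unique solution is $\pi_i=o_i/(1+o_i)$, and $\omega_i=\pi_i/\bar\pi$.

If $\pi^*$ solves this equation, then $\pi_i^*\ne1$ and its odds equal $o_i$, so they are linear. Conversely, finite linear odds satisfy (3.1), so they equal $o_i$ and $\pi^*$ solves the equation. Example 3.2 shows that Gram-consistency can fail.

*Step 4: The remaining claims in (2) and (5).* In (2), suppose that no $p_i$ has a zero entry and that there is no contamination. For each $j$, choose $\ell\notin\{0,j\}$, which is possible because $J>1$. The formula for $\omega$ gives $e_j'V^{-1}p_i=e_j'V^{-1}e_\ell$, which does not depend on $i$. So $V^{-1}p_i$, and hence $p_i$, is constant. Conversely, if $p_i$ is constant, then $\pi_i(\ell)(e_\ell-p_i)=Ve_\ell$ for $\ell\geq1$. Thus $\omega_i(\pi,\ell)=e_\ell$, and there is no contamination.

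In (5), let the path $w$ have adoption date $a$, with $a=\infty$ for never treated and the convention $\infty\cdot0=0$. Then

$$
(Mw)_t=\mathbb 1(a\le t)+\frac aT\,\mathbb 1(a\le T)+\frac{T+1}T\,\mathbb 1(a=\infty)-\frac{T+1}T.
$$

Subtracting the $\pi$-mean of each term shows that $u_t(w)$ is the function $g(t,a)$ defined in equation (3.1) of Athey and Imbens (2022). Our weights are therefore $\pi_ag(t,a)/\sum_{t',a'}\pi_{a'}g(t',a')^2$. These are the weights $\gamma_{t,a}$ defined in their equation (4.2) and used in their Theorem 1(ii). □
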